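# SECOND-ORDER QUASI-POTENTIAL THEORY: AN $\exp(V/\eta^2)$ LAW FOR SGD'S ESCAPE ACROSS CONSERVATION LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-potential theory predicts that stochastic gradient descent (SGD) with learning rate $\eta$ and batch size $B$ leaves a minimum after $\exp(\mathrm{const}\cdot B/\eta)$ steps. The theorems behind this prediction assume a nonsingular noise covariance. ReLU and linear networks never have one, because their rescaling symmetries produce conservation laws that every mini-batch gradient respects. We develop a quasi-potential theory for this situation, for the mini-batch algorithm itself. We prove that escape across a conservation law takes $\exp((V+o(1))/\eta^2)$ steps, and we identify $V$ exactly. For rescaling symmetries and large batches, $V$ is asymptotically proportional to $B$ and is given by a determinant equation. When the noise covariance equals the Hessian, the increase in sharpness plays the role of the barrier and $\eta^2/B$ plays the role of the temperature. We also show that the usual escape exponent is that of a canonical rescaling of the minimum, and that the diffusion model of SGD can miss both the exit route and the order of the exponent.

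## 1 INTRODUCTION

A common explanation for the generalization of neural networks is that SGD leaves sharp minima quickly and stays at flat ones. The *escape problem* makes this quantitative by asking for the mean exit time from a minimum (Hu et al., 2019; Xie et al., 2020). Ibayashi & Imaizumi (2021) approached it with the quasi-potential of Freidlin & Wentzell (2012). They asked how sharpness enters the exit time, and whether a diffusion may replace the discrete algorithm. Their formula depends on the smallest eigenvalue of the Hessian.

For a ReLU network without weight decay, this eigenvalue is zero. Multiplying a neuron's incoming weights by $e^s$ and its outgoing weights by $e^{-s}$ leaves every sample loss unchanged, and it can make a minimum arbitrarily sharp (Dinh et al., 2017). The same symmetry gives a quantity conserved by the gradient flow of every mini-batch (Du et al., 2018). Hence the quasi-potential from a minimum to a rescaled copy is infinite, although the loss is constant between them. This leaves a basic question open:

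*How long does SGD take to escape in a direction that has no loss barrier and no first-order noise?*

One SGD step changes a conserved quantity by $O(\eta^2)$. The average of this change drives SGD toward a "noise equilibrium" (Kunin et al., 2021; Ziyin et al., 2024). To leave that equilibrium, the sampling must be atypical for about $\eta^{-2}$ steps. On this scale, an ordinary large deviation, which lasts about $\eta^{-1}$ steps, costs nothing. The exponent is therefore the value of two nested control problems, which we call the *second-order quasi-potential*.

Our contributions are as follows:

- We determine the exact exponent, at speed $\eta^{-2}$, for escape across any number of smooth conservation laws. The domain may contain several minima and saddles (Theorem 1).
- For rescaling symmetries, we compute the large-batch limit. It obeys a square-root scaling rule, $\eta\propto\sqrt B$, in place of the linear rule (Theorem 2).
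- We show that the exponent for climbing out of a small well is the same for rescaled copies of a minimum (Theorem 3).
- We show that continuous SGD can leave by a route the algorithm never takes, with an exponent of the wrong order (Theorem 4).

### 1.1 COMPARISON WITH EXISTING STUDIES ON ESCAPE PROBLEM

| Study | Result | Non-Gaussian noise | Conservation laws |
|---|---|---|---|
| Ibayashi & Imaizumi (2021) | exit time $\exp[2\frac B\eta r^2\lambda^{1/2}]$ | | |
| Azizian et al. (2025) | hitting time $\exp[(E+o(1))/\eta]$ | ✓ | |
| Le Peutrec et al. (2025) | exit time with prefactor, for elliptic diffusions | | |
| Li et al. (2022) | typical motion over $\eta^{-2}$ steps | ✓ | ✓ |
| Ziyin et al. (2024) | drift and equilibrium of conserved quantities | | ✓ |
| **Theorem 1** | exit time $\exp[(V_0+o(1))/\eta^2]$ | ✓ | ✓ |

Table 1: Here $r$ is the radius of the domain, $\lambda$ is the smallest Hessian eigenvalue, and $E$ is built from the usual quasi-potential.

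The closest exit-time results for the discrete algorithm are those of Azizian et al. (2024; 2025). They assume a positive definite noise covariance, which a single conservation law rules out. The works in the table that allow conservation laws describe typical motion. To our knowledge, the speed $\eta^{-2}$ and its exponent are new.

**Notations**: For a probability vector $q$ and a family $(x_a)$, we write $x_q=\sum_a q_ax_a$. We set $\mathrm{KL}(q)=\sum_a q_a\log(q_a/\pi_a)$, where $\pi$ is the sampling law. The letters $M$ and $\kappa$ denote positive constants independent of $\eta$.

## 2 SETTING AND PROBLEM

### 2.1 STOCHASTIC GRADIENT DESCENT AND CONSERVATION LAWS

There are finitely many mini-batches $a$, drawn with probabilities $\pi_a>0$. Batch $a$ has a smooth loss $\ell_a$ on an open set $\Omega\subset\mathbb R^d$, with gradient $g_a$. The training loss is $L=\ell_\pi$.

**Discrete SGD**: With independent $a_k\sim\pi$,
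$$\theta_{k+1}=\theta_k-\eta g_{a_k}(\theta_k).\tag{1}$$

**Continuous SGD**: With independent Wiener processes $\omega^a$, the usual Itô model is
$$d\theta_t=-\nabla L\,dt+\sqrt\eta\sum_a\sqrt{\pi_a}\,(g_a-\nabla L)\,d\omega^a_t.\tag{2}$$

A system of *conservation laws* is a smooth submersion $h:\Omega\to\mathbb R^m$, with $1\le m<d$, such that $\nabla h_j\cdot g_a=0$ for all $j$ and $a$. Its level sets are called *leaves*. Taylor's formula gives
$$h(\theta-\eta g_a(\theta))=h(\theta)+\eta^2\beta_a(\theta)+O(\eta^3),\qquad \beta_a:=\tfrac12\big(g_a^\top\nabla^2h_j\,g_a\big)_{j\le m}.\tag{3}$$

### 2.2 ESCAPE PROBLEM AND MEAN EXIT TIME

Let $G\subset\mathbb R^m$ be a bounded open set with smooth boundary, and let $G'\supset\overline G$ be bounded, open and connected. Fix a loss level $L_1$ and put
$$K=\{L\le L_1,\ h\in\overline{G'}\},\qquad K_c=K\cap\{h=c\},\qquad D=\{L<L_1,\ h\in G\}.$$
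We suppose that $K$ is compact and $h(K)=\overline{G'}$. We also suppose that $\nabla L\ne0$ on the *rim* $K\cap\{L=L_1\}$, which may be empty.

SGD can leave $D$ by climbing over the rim, or *laterally*, by moving $h$ out of $G$.

**Definition 1** (Exit times). *Let $\nu=\min\{k:\theta_k\notin D\}$, and let $\mathsf{Lat}=\{\nu<\infty,\ L(\theta_\nu)<L_1\}$. The mean lateral exit time is*
$$\tau:=\mathbb E[\nu]/\mathbb P(\mathsf{Lat}).$$

Thus $\tau$ is the mean number of steps until a lateral exit, if every run that ends at the rim is restarted. When every exit is lateral, $\tau=\mathbb E[\nu]$.

### 2.3 BASIC ASSUMPTION FOR THE ESCAPE PROBLEM

A *control* is a measurable path $q_t$ of probability vectors. A *trajectory* is a solution of $\dot\varphi_t=-g_{q_t}(\varphi_t)$. The usual quasi-potential minimizes $\int\mathrm{KL}(q_t)\,dt$ over trajectories. It is infinite between different leaves, because trajectories conserve $h$.

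**Assumption 1** (Motion within a leaf). *One of the following holds.*

- *(E) Each $K_c$ is connected. For every $\theta\in K$, the convex hull of the $g_a(\theta)$ is a neighborhood of $0$ in the tangent space of the leaf.*
- *(T) On the rim, $g_a\cdot\nabla L>0$ for all $a$. Two trajectories in the same $K_c$ with the same control satisfy $|\varphi_t-\varphi'_t|\to0$, uniformly in $c$, the starting points and the control.*

Condition (E) says that the noise is nondegenerate apart from the conservation laws. Condition (T) describes a well that traps the motion within each leaf.

We fix $L_0<L_1$ such that $\nabla L\neq0$ on $K\cap\{L\ge L_0\}$ and, in case (T), $g_a\cdot\nabla L>0$ there. We call $K\cap\{L\le L_0\}$ the *core*. It meets every $K_c$, since it contains the minimizers of $L$ on $K_c$.

## 3 SECOND-ORDER QUASI-POTENTIAL THEORY

The inner control problem trades the cost of biased sampling against the change it causes in $h$. For $p\in\mathbb R^m$, define the *reward* of a trajectory on $[0,T]$ by
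$$J_p(\varphi,q)=\int_0^T\big(p\cdot\beta_{q_t}(\varphi_t)-\mathrm{KL}(q_t)\big)\,dt.$$

**Definition 2** (Effective Hamiltonian). *Let $T\Lambda_T(c,p)$ be the supremum of $J_p$ over trajectories in $K_c$ of duration $T$. Set*
$$\Lambda(c,p):=\lim_{T\to\infty}\Lambda_T(c,p)=\inf_{T>0}\Lambda_T(c,p).$$

The limit exists by subadditivity. The function $\Lambda$ is convex and uniformly Lipschitz in $p$. Also $\Lambda(c,0)=0$, since gradient flow stays in $K_c$.

For every $\theta\in K_c$ and every smooth function $\psi$,
$$\sup_{q:\,g_q(\theta)=0}\big[p\cdot\beta_q(\theta)-\mathrm{KL}(q)\big]\ \le\ \Lambda(c,p)\ \le\ \max_{K_c}\ \log\sum_a\pi_ae^{p\cdot\beta_a-\nabla\psi\cdot g_a}.\tag{4}$$
The left inequality uses constant trajectories. For the right one, Gibbs' inequality bounds $p\cdot\beta_q-\nabla\psi\cdot g_q-\mathrm{KL}(q)$ by the logarithm. The term $-\nabla\psi\cdot g_q=\frac d{dt}\psi(\varphi_t)$ has bounded integral.

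The next lemma, proved in Appendix A, connects $\Lambda$ with SGD.

**Lemma 1** (Block estimate). *Under Assumption 1, $\Lambda$ is continuous on $G'\times\mathbb R^m$. Given $\delta>0$ and a compact $Q\subset G'\times\mathbb R^m$, there is $T$ with the following property. Put $n=\lceil T/\eta\rceil$ and*
$$Y=e^{p\cdot(h(\theta_n)-h(\theta_0))/\eta^2}\,\mathbf 1\{L(\theta_k)<L_1\text{ for }1\le k\le n\}.$$
*For small $\eta$, all $(c,p)\in Q$ and all $\theta_0\in K_c$,*
$$\mathbb E[Y]\le e^{n(\Lambda(c,p)+\delta)}.\tag{5}$$
*If $\theta_0$ is in the core, then also*
$$\mathbb E[Y;\ \theta_n\text{ is in the core}]\ge e^{n(\Lambda(c,p)-\delta)}.\tag{6}$$

The outer control problem moves between leaves.

**Definition 3** (Second-order steepness and quasi-potential). *Let $\sigma(c,v)=\sup\{p\cdot v:\Lambda(c,p)\le0\}$. For piecewise $C^1$ curves $\gamma$ in $G'$, define*
$$S(\gamma):=\int\sigma(\gamma_t,\dot\gamma_t)\,dt,\qquad V(c,c'):=\inf\{S(\gamma):\gamma\text{ runs from }c\text{ to }c'\}.$$

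The steepness $S$ is nonnegative and independent of the parametrization. For a set $X$, we write $V(c,X)=\inf_{c'\in X}V(c,c')$.

## 4 MEAN EXIT TIME ANALYSIS FOR SGD

### 4.1 ASSUMPTIONS

The first assumption says that biased sampling can move $h$ in every direction.

**Assumption 2.** *For each $c\in G'$, $\Lambda(c,p)\to\infty$ as $|p|\to\infty$.*

By continuity and convexity, the sets $\{p:\Lambda(c,p)\le0\}$ are then locally uniformly bounded and have a closed graph. Hence $\sigma$ is upper semicontinuous, and $V$ is finite and locally Lipschitz. By Fatou's lemma, polygonal curves suffice in Definition 3.

The second assumption says that the average drift of $h$ is stable.

**Assumption 3.** *There are a nonempty compact set $G_0\subset G$, with $V=0$ on $G_0\times G_0$, and a smooth function $W$ on $G'$, with $\max_{G_0}W<\min_{\partial G}W$, such that*
$$\nabla W(h(\theta))\cdot\beta_\pi(\theta)<0$$
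*at every critical point $\theta\in K$ of $L$ with $h(\theta)\in\overline G\setminus G_0$.*

Section 5 verifies Assumptions 1–3 for networks with rescaling symmetry. There $G_0$ is a single point.

### 4.2 MAIN RESULT

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold. Let $\theta_0\in D$ satisfy $c_0:=h(\theta_0)\in G_0$, and put $V_0=V(c_0,\partial G)$. Then $0<V_0<\infty$ and*
$$\lim_{\eta\to0}\eta^2\log\tau=V_0.$$
*In case (T), or if the rim is empty, every exit is lateral for small $\eta$, and $\lim_{\eta\to0}\eta^2\log\mathbb E[\nu]=V_0$.*

So a direction with no loss barrier can be harder to escape along than any barrier of finite quasi-potential, whatever its height.

### 4.3 PROOF FOR THEOREM 1

We use three lemmas, proved in Appendix B. In them, $\mathcal N$ is an open neighborhood of $G_0$ with closure in $G$. Lemmas 2(a) and 3 do not use Assumption 2.

**Lemma 2** (Strict subsolutions). *(a) For some $\alpha>0$, $\Lambda(c,\alpha\nabla W(c))<0$ on $\overline G\setminus\mathcal N$.*

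*(b) Suppose that $u(c')-u(c)\le V(c,c')$ on $G'\times G'$, and let $\delta>0$. There is a function $\phi$, smooth near $\overline G$, with $|\phi-u|\le\delta$ on $\overline G$ and $\Lambda(c,\nabla\phi(c))<0$ on $\overline G\setminus\mathcal N$.*

**Lemma 3** (Drift inequality). *Let $\phi$ be smooth near $\overline G$, with $\Lambda(c,\nabla\phi(c))<0$ on $\overline G\setminus\mathcal N$ and $\sup_{\mathcal N}\phi<b$. There is $T$ such that, for $n=\lceil T/\eta\rceil$, small $\eta$ and any start in $D$, the numbers $m_j=\mathbb E[e^{\phi(h(\theta_{jn}))/\eta^2};\nu>jn]$ satisfy*
$$m_{j+1}\le\tfrac12m_j+e^{b/\eta^2}\,\mathbb P(\nu>jn).$$

**Lemma 4** (Following a curve). *Let $\gamma$ be a polygonal curve in $G'$ from $c$ to $c'$, and let $\rho>0$. There are $\rho',M>0$ such that the following holds for small $\eta$. From any core point with $|h-c|<\rho'$, with probability at least $e^{-(S(\gamma)+\rho)/\eta^2}$, SGD reaches $\{|h-c'|<\rho\}$ within $M\eta^{-2}$ steps while keeping $L<L_1$.*

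**Positivity.** Choose $\mathcal N$ with $\sup_{\mathcal N}W<\min_{\partial G}W$. Stop a curve from $c_0$ when it first meets $\partial G$. After its last visit to $\overline{\mathcal N}$, Lemma 2(a) gives $\sigma(\gamma,\dot\gamma)\ge\alpha\nabla W\cdot\dot\gamma$. Integrating shows that $V_0>0$.

**Upper bound on $\tau$.** We first show that
$$V(c,\partial G)\le V_0\qquad\text{for all }c\in\overline G.\tag{7}$$
Apply Lemma 2(b) to $u=-V(\cdot,\overline{\mathcal N}\cup\partial G)$. Since $\Lambda(c,0)=0$, the function $\phi$ has no critical point in $G\setminus\overline{\mathcal N}$. Its minimum over $\overline G$ is therefore attained where $u=0$, so $u\ge-2\delta$ on $\overline G$. Letting $\delta\to0$ and shrinking $\mathcal N$ gives $V(c,G_0\cup\partial G)=0$. Now (7) follows from the triangle inequality.

By (7), each $c\in\overline G$ is joined to a point outside $\overline G$ by a polygonal curve of steepness at most $V_0+\delta$. Apply Lemma 4 to each such curve, with $\rho\le\delta$ smaller than the distance from its endpoint to $\overline G$. Finitely many of the starting neighborhoods cover $\overline G$.

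From any point of $D$, SGD enters the core within $O(1/\eta)$ steps, staying below the rim, with probability at least $e^{-M/\eta}$. Indeed, it suffices to draw at each step a batch with $g_a\cdot\nabla L\ge|\nabla L|^2$. Meanwhile $h$ moves by $O(\eta)$. Hence, for some $k_0=O(\eta^{-2})$,
$$\inf_{\theta\in D}\mathbb P_\theta(\mathsf{Lat},\ \nu\le k_0)\ge e^{-(V_0+3\delta)/\eta^2}.$$
By the Markov property, $\mathbb E[\nu]<\infty$ and
$$\mathbb P(\mathsf{Lat})\ge e^{-(V_0+3\delta)/\eta^2}\sum_{j\ge0}\mathbb P(\nu>jk_0)\ge e^{-(V_0+3\delta)/\eta^2}\,\mathbb E[\nu]/k_0.$$

**Lower bound on $\tau$.** Apply Lemma 2(b) to $u=V(c_0,\cdot)$, with $\mathcal N$ and the approximation error small. We obtain $\phi$ with $\sup_{\mathcal N}\phi<\delta$ and $\phi\ge V_0-\delta$ on $\partial G$. Summing Lemma 3 gives
$$\sum_jm_j\le2m_0+2e^{\delta/\eta^2}\mathbb E[\nu]\le4e^{\delta/\eta^2}\mathbb E[\nu].$$
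A lateral exit during $(jn,(j+1)n]$ forces $h(\theta_{jn})$ to lie within $O(\eta)$ of $\partial G$, by (3). Its probability is thus at most $m_je^{-(V_0-2\delta)/\eta^2}$. Therefore
$$\mathbb P(\mathsf{Lat})\le4e^{-(V_0-3\delta)/\eta^2}\,\mathbb E[\nu].$$

Letting $\delta\to0$ in the two bounds proves the limit. In case (T), for small $\eta$, every step from $K\cap\{L\ge L_0\}$ decreases $L$, so the rim is never crossed. $\square$

## 5 FURTHER INVESTIGATION ON RESCALING SYMMETRY

Let $A_1,\dots,A_m$ be commuting symmetric matrices, and write $A_s=\sum_js_jA_j$. Suppose that the sample losses satisfy $\ell(e^{A_s}\theta,x_i)=\ell(\theta,x_i)$ for $i=1,\dots,N$. Differentiating in $s$ shows that $h_j=\frac12\theta^\top A_j\theta$ are conservation laws, with $p\cdot\beta_a=\frac12g_a^\top A_pg_a$.

A batch $a$ now consists of $B$ independent uniform indices. We include a noise amplitude $\varepsilon\in(0,1]$:
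$$\ell_a=L+\varepsilon\Big(\frac1B\sum_{b=1}^B\ell(\cdot,x_{a_b})-L\Big).$$
The case $\varepsilon=1$ is ordinary SGD. For squared losses whose samples differ only in their targets, $\varepsilon$ scales the spread of the targets.

Let $\theta^*$ be a local minimum near which the sample losses are smooth. Let $H$ be the Hessian of $L$ at $\theta^*$, and $C$ the covariance of the sample gradients there.

**Assumption 4.** *(i) The vectors $A_j\theta^*$ form a basis of both $\ker H$ and $\ker C$. (ii) $CA_pC\ne0$ for $p\ne0$. (iii) $\operatorname{tr}(A_jC)=0$ for all $j$.*

At the rescaled minimum $\theta^s=e^{A_s}\theta^*$, the covariance is $C_s=e^{-A_s}Ce^{-A_s}$, and the Hessian transforms in the same way. By (ii), $\operatorname{tr}C_s$ has a positive definite Hessian in $s$. Condition (iii) says that we have chosen the rescaling that minimizes it. This is the noise equilibrium of Ziyin et al. (2024).

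The map $s\mapsto c=h(\theta^s)$ is the gradient of $\frac14|\theta^s|^2$. Its Jacobian $\Gamma_s=(A_i\theta^s\cdot A_j\theta^s)_{ij}$ is positive definite, so it is a diffeomorphism onto an open set. Put $c^*=h(\theta^*)$ and
$$W(c)=\operatorname{tr}C_s-\operatorname{tr}C,\quad G=\{W<w\},\quad G'=\{W<2w\},\quad L_1=L(\theta^*)+\Delta.$$
We take $\Omega$ to be a thin neighborhood of $\{\theta^s:W\le3w\}$. If $C=H$, as Ibayashi & Imaizumi (2021) assume, a lateral exit means that *the sharpness $\operatorname{tr}H$ of the current minimum has increased by $w$*.

Define
$$\Lambda_\infty(c,p)=-\tfrac12\log\det\big(I-C_s^{1/2}A_pC_s^{1/2}\big),$$
with value $+\infty$ unless the matrix is positive definite. Let $V_\infty$ be the value of $V(c^*,\partial G)$ in Definition 3 with $\Lambda_\infty$ in place of $\Lambda$.

Finally, let $R=(\operatorname{tr}(A_iCA_jC))_{ij}$ and $W''=\nabla^2W(c^*)$. Both are positive definite. Let $\Xi\succ0$ solve the Lyapunov equation
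$$\Gamma_0W''\Xi+\Xi W''\Gamma_0=2R.$$

**Theorem 2** (Escape toward sharper minima). *Suppose that Assumption 4 holds. For all small $w$, and then all small $\Delta$, there is $\varepsilon_0>0$ such that the following holds. Let $\theta_0=\theta^*$, and let $\varepsilon=1$ or $\varepsilon\le\varepsilon_0$.*

*(a) For every $B\ge2$, $\eta^2\log\tau$ converges to a limit $V_B\in(0,\infty)$. If $\varepsilon\le\varepsilon_0$, then $\tau=\mathbb E[\nu]$ for small $\eta$.*

*(b) $\varepsilon^2V_B/B\to V_\infty$ as $B\to\infty$.*

*(c) $V_\infty=w/\lambda_{\max}(\Xi W'')+o(w)$ as $w\to0$.*

For $m=1$ and $C=H$, the three limits, taken in this order, read
$$\log\tau\approx\frac{B}{\varepsilon^2\eta^2}\cdot\frac{|A\theta^*|^2}{\operatorname{tr}(AHAH)}\cdot(\text{increase of }\operatorname{tr}H).$$

The next result concerns escape over the rim. Let $U$ be the infimum of $\int\mathrm{KL}(q_t)\,dt$ over trajectories from $\theta^*$ to the rim, for $B=\varepsilon=1$.

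**Theorem 3** (Escape over the rim). *Suppose that Assumption 4 holds, and let $\varepsilon=1$. For every $w>0$, all small $\Delta$, every $B\ge1$ and every $\theta_0\in D$,*
$$\lim_{\eta\to0}\frac\eta B\log\mathbb E[\nu]=U\in(0,\infty).$$

The exponent is computed on the leaf of $\theta^*$, whichever leaf SGD starts on. So making a minimum sharp by rescaling does not change this exponent. Together, Theorems 2 and 3 give $\mathbb P(\mathsf{Lat})=\exp(-(V_B+o(1))/\eta^2)$ for ordinary SGD. Theorem 3 is proved in Appendix D.

**Theorem 4** (Continuous SGD). *In the setting of Theorem 2, the diffusion (2) almost surely leaves $D$ through the rim. Its mean exit time is at most $e^{M/\eta}$.*

For $\varepsilon\le\varepsilon_0$, the algorithm and its diffusion model therefore leave through different parts of the boundary, and the ratio of their log exit times diverges.

The proof of Theorem 2 uses the following lemma, proved in Appendix C. Write $\Lambda^B$ for the effective Hamiltonian at batch size $B$. Write $\Lambda^B_{\rm rest}$ for the left side of (4) at $\theta=\theta^s$.

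**Lemma 5.** *There is $p_0>0$ such that, for small $w,\Delta$ and any $\varepsilon$, both $\Lambda^B(c,Bp/\varepsilon^2)$ and $\Lambda^B_{\rm rest}(c,Bp/\varepsilon^2)$ converge to $\Lambda_\infty(c,p)$ as $B\to\infty$. The convergence is uniform over $c\in\overline{G'}$ and $|p|\le p_0$.*

*Proof for Theorem 2.* We verify Assumptions 1–3 and then compute the limits.

**Assumption 1.** By invariance, condition (i) holds at every $\theta^s$. The vectors $A_j\theta^s$ are the normals of the leaf. So $\theta^s$ is a nondegenerate minimum of $L$ on its leaf, and the sample gradients there span the tangent space and have mean zero.

For small $\Delta$, the Morse lemma with parameters shows that each $K_c$ is a small closed ball whose only critical point is $\theta^s$. Batch gradients and sample gradients have the same convex hull. This gives (E) for $\varepsilon=1$ and all $B$.

For small $\varepsilon$, we have $g_a\cdot\nabla L>0$ on the rim. Use orthogonal projection onto the tangent space at $\theta^s$ as a chart for the leaf. In this chart, the Jacobian of $-\nabla L$ at $\theta^s$ is negative definite. For small $\Delta$ and $\varepsilon$, the Jacobians of all the fields $-g_q$ therefore have uniformly negative symmetric part on a coordinate ball containing $K_c$. This gives (T) for all $B$.

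**Assumption 3.** Take $G_0=\{c^*\}$. The required inequality follows from
$$\beta_\pi(\theta^s)=\frac{\varepsilon^2}{2B}\big(\operatorname{tr}(A_jC_s)\big)_j=-\frac{\varepsilon^2}{4B}\Gamma_s\nabla W.\tag{8}$$
Neither of these verifications requires $w$ to be small.

**Assumption 2.** The function $\Lambda^B_{\rm rest}$ is convex in $p$, vanishes at $p=0$, and depends on $\varepsilon$ only through $\varepsilon^2p$. It suffices to show that it tends to infinity with $|p|$.

Since $-\log(1-x)>x$ for $x\neq0$, conditions (ii) and (iii) give $\Lambda_\infty(c^*,p)>0$ for $p\ne0$. Thus, for small $w$,
$$\Lambda_\infty(c,p)>0\qquad\text{for }c\in\overline{G'},\ |p|=p_0.\tag{9}$$
Lemma 5 and convexity settle all large $B$.

Consider one of the finitely many remaining $B\ge2$. At $\theta^*$, the vectors $(g_a,\beta_a)$ have mean zero. We claim that they span $\operatorname{range}(C)\times\mathbb R^m$.

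Suppose that $P(x)=\xi\cdot x+\frac12x^\top A_px$ vanishes at all $g_a$, with $\xi\in\operatorname{range}(C)$. Regard $P$ as a polynomial on the simplex of sample weights. It has degree at most two and vanishes at $B+1\ge3$ points of every edge. It therefore vanishes at all vertices and edge midpoints, and hence identically. So $P=0$ on $\operatorname{range}(C)$. This gives $\xi=0$, and $p=0$ by (ii).

It follows that $0$ is interior to the convex hull of the $(g_a,\beta_a)$. After reducing $w$, this remains true at each relevant $\theta^s$. Hence $\Lambda^B_{\rm rest}\ge\kappa|p|-M$. Theorem 1 now gives (a).

**Part (b).** By (9) and Lemma 5, the set $\{p:\Lambda^B(c,Bp/\varepsilon^2)\le0\}$ lies in $\{|p|\le p_0,\ \Lambda_\infty(c,p)\le o(1)\}$. Fatou's lemma along a fixed curve gives $\limsup\varepsilon^2V_B/B\le V_\infty$.

Conversely, (8) shows that Lemma 2(a) holds for $\Lambda_\infty$, so the proof of Lemma 2(b) applies to it. This yields $\phi$ with $\phi<\delta$ on $\mathcal N$, with $\phi\ge V_\infty-\delta$ on $\partial G$, and with $\Lambda_\infty(c,\nabla\phi)<0$ on $\overline G\setminus\mathcal N$. On that set $|\nabla\phi|<p_0$, so $\Lambda^B(c,B\nabla\phi/\varepsilon^2)\le0$ for large $B$. Integrating along curves, as in the proof of positivity, gives $\varepsilon^2V_B/B\ge V_\infty-2\delta$.

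**Part (c).** Put $x=c-c^*$. By (8),
$$\Lambda_\infty(c,p)=F(x,p)+O\big((|x|+|p|)^3\big),\qquad F(x,p)=\tfrac14p^\top Rp-\tfrac14p^\top\Gamma_0W''x.$$
The function $u=\frac12x^\top\Xi^{-1}x$ satisfies $F(x,\nabla u)=0$. Moreover $F(x,(1-\delta)\nabla u)=-\frac14\delta(1-\delta)\nabla u^\top R\nabla u$. So $\Lambda_\infty(c,(1-\delta)\nabla u)\le0$ near $c^*$, and $V_\infty\ge(1-o(1))\min_{\partial G}u$.

For the reverse bound, follow $\dot x=\nabla_pF(x,\nabla u)$. Along this linear flow $\dot u=\frac14\nabla u^\top R\nabla u$, so every orbit comes from $0$. By strong convexity, $\Lambda_\infty(c,p)\le0$ implies $|p|=O(|x|)$. For such $p$,
$$(p-\nabla u)\cdot\dot x\le F(x,p)\le M|x|^3.$$
The steepness of the orbit up to $x$ is therefore at most $(1+O(|x|))u(x)$. Finally, $\min_{\partial G}u=w/\lambda_{\max}(\Xi W'')+o(w)$. $\square$

*Proof for Theorem 4.* Let $\Sigma(\theta)$ be the covariance of $g_a(\theta)$. The drift and the noise in (2) are tangent to the leaves, so Itô's formula gives
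$$dh_j=\tfrac\eta2\operatorname{tr}(A_j\Sigma(\theta_t))\,dt.$$
Thus $W(h(\theta_t))$ is continuously differentiable in time. By (8) and continuity, for small $\Delta$ its derivative is negative on $K\cap\{W(h)=w\}$. This choice of $\Delta$ is independent of $B$ and $\varepsilon$, which only multiply $\Sigma$ by a constant. Hence $W$ cannot reach $w$ from below.

Choose $v$ with $v^\top Cv>0$. For small $w$ and $\Delta$, we have $v^\top\Sigma v>0$ on $K$. For large $\lambda$, the generator of (2) maps $F=e^{\lambda v\cdot\theta/\eta}$ to a function that is at least $F$ on $K$. Dynkin's formula bounds the mean exit time by $\max_KF/\min_KF\le e^{M/\eta}$. $\square$

## 6 EXAMPLES

**ReLU regression**: Consider $f(x)=\sum_{j=1}^mv_j\max(u_j\cdot x,0)$ with squared loss and input dimension at least two. Take a local minimum at which all $v_j$ and all preactivations are nonzero. Suppose that the feature vectors $(x_i\mathbf 1\{u_j\cdot x_i>0\})_{j\le m}$ of the samples with nonzero residual span the feature space.

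Locally, $L$ is a strictly convex quadratic in the products $v_ju_j$. This and the spanning condition give (i). The range of $C$ is a direct sum of one hyperplane for each neuron. A nondegenerate quadratic form in dimension at least three cannot vanish on a hyperplane, which gives (ii). Finally, $\operatorname{tr}C_s$ is a combination of all the functions $e^{\pm2s_j}$ with positive coefficients, so it has a minimizer. Assumption 4 therefore holds after rescaling.

**Matrix factorization**: Let $\ell=\frac12\|uv^\top-e_1e_1^\top-\varepsilon Z_i\|_F^2$ with $u,v\in\mathbb R^r$ and $r\ge2$. Let the matrices $Z_i$ have mean zero and identity covariance. Then $A=\operatorname{diag}(I,-I)$, $\theta^*=(e_1,e_1)$ and $C=H$, and Assumption 4 holds.

Here $c=\sinh2s$ and $W=2r(\sqrt{1+c^2}-1)$. Apart from a zero, the eigenvalues of $C_s^{1/2}AC_s^{1/2}$ are $-2c$ and $r-1$ copies each of $e^{-2s}$ and $-e^{2s}$. So $V_\infty=\int_0^{c_w}p(c)\,dc$, where $c_w>0$ solves $W(c_w)=w$ and $p(c)$ is the small positive root of
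$$(1+2pc)(1+2pc-p^2)^{r-1}=1.$$
In particular, $V_\infty=w/(r-1)+o(w)$. For small $\varepsilon$, this governs the mean exit time itself, with no restarts.

## 7 RELATED WORKS

**Exit of SGD**: Hu et al. (2019) and Ibayashi & Imaizumi (2021) applied the quasi-potential to Gaussian models of SGD. We borrow the word "steepness" from the latter. Azizian et al. (2024; 2025) developed the theory at speed $\eta^{-1}$ for the discrete algorithm. Prefactors for non-Gibbsian diffusions are obtained by Le Peutrec et al. (2025) and in arXiv:2612.22087. Hoffer et al. (2017) advocated square-root scaling because it matches the covariance of a single step.

**Symmetry and conservation laws**: Identity (3), the drift (8) and its equilibrium are known (Kunin et al., 2021; Ziyin et al., 2024; Marcotte et al., 2025). Recent work studies the one-step symmetry defect (arXiv:2612.06810) and the laws that survive discretization (arXiv:2612.47272). Li et al. (2022) derived the limiting motion of SGD on a manifold of minima. Pashakhanloo & Koulakov (2023) computed its diffusion along a rotational symmetry.

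**Two-scale large deviations**: Our tools come from several sources. Large deviations in averaging are treated by Freidlin & Wentzell (2012) and Kifer (2009). Deterministic ergodic control appears in the rate functions of Dupuis & Spiliopoulos (2012) for multiscale diffusions. Definition 2 is a Mañé critical value, and Lemma 6 follows the averaging of control systems (Gaitsgory, 1992). The support-function metric and the smoothing of subsolutions are from weak KAM theory (Fathi & Siconolfi, 2005). Exponential test functions are used as in Feng & Kurtz (2006).

## 8 CONCLUSION

Conservation laws split the escape problem into two scales. Climbing out of a small well takes time exponential in $B/\eta$, with an exponent fixed by the noise equilibrium. Moving to a rescaled copy of the minimum takes time exponential in $\eta^{-2}$, with an exponent asymptotically proportional to $B$.

We send $\eta\to0$ before $B\to\infty$, and we do not obtain prefactors. Theorems 2–4 also require that rescaling accounts for all flat directions of the minimum.

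## A BLOCK ESTIMATE

We first show that the starting point within a leaf does not affect the long-run reward.

**Lemma 6.** *Under Assumption 1, for every $\delta>0$ the following holds for all large $T$. Let $(\varphi,q)$ be a trajectory in some $K_c$ on $[0,T]$, and let $\theta\in K_c$ be in the core. There is a trajectory $(\varphi',q')$ on $[0,T]$ that starts at $\theta$, stays in $\{L<L_1\}$, ends in $\{L<L_0\}$, and satisfies*
$$J_p(\varphi',q')\ge J_p(\varphi,q)-\delta T(1+|p|)\qquad\text{for all }p.$$

*Proof.* In case (T), take $q'=q$ and use that the $\beta_a$ are Lipschitz.

In case (E), compactness gives $v_0>0$ such that every tangent velocity of norm at most $v_0$ is produced by a control. The control can be chosen measurably. The rim is a regular level of $L$ within each leaf, so by Ehresmann's theorem the $K_c$ form a locally trivial family of compact connected manifolds with boundary. Hence any two points of $K_c\cap\{L<L_1\}$ are joined within this set by a trajectory of a fixed duration $T_*$, independent of $c$.

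Let $\Theta_e$ be the gradient flow of $L$ for a short time $e$. It maps $K_c$ into $K_c\cap\{L<L_1\}$. For small $b>0$, set $\tilde\varphi_t=\Theta_e(\varphi_{(1-b)t})$. Its velocity is $-(1-b)g_{q_{(1-b)t}}(\tilde\varphi_t)$ plus a tangent error of size $O(e)$. Choose $e$ so that this error is at most $bv_0$. Then $\tilde\varphi$ is a trajectory for a control of the form $(1-b)q_{(1-b)t}+bq''_t$.

Steer from $\theta$ to $\tilde\varphi_0$, follow $\tilde\varphi$ for time $T-2T_*$, and steer into $\{L<L_0\}$. Since KL is convex and bounded, the loss in reward is $O(bT+T_*)(1+|p|)$. Choose $b$ small and then $T$ large. $\square$

We use the following standard facts. Extend $g_a$ and $\beta_a$ smoothly from a neighborhood of $K$, with compact support. Give the controls on $[0,T]$ the topology of uniform convergence of $t\mapsto\int_0^tq$.

1. This space is compact, and $\int\mathrm{KL}$ is lower semicontinuous. The equation is affine in $q$, so $\varphi$ and $\int\beta_q(\varphi)\,dt$ depend continuously on $(\varphi_0,q)$.
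2. Let $q^\eta_t$ be the point mass at $a_k$ for $t\in[k\eta,(k+1)\eta)$. By Mogulskii's theorem, $q^\eta$ satisfies a large deviation principle with speed $1/\eta$ and rate $\int_0^T\mathrm{KL}(q_t)\,dt$ (Dembo & Zeitouni, 2010, §5.1).
3. Let $F$ be continuous. By Varadhan's lemma (ibid., §4.3), $\sup_X(F-\int\mathrm{KL})$ bounds the limsup of $\eta\log\mathbb E[e^{F(q^\eta)/\eta};q^\eta\in X]$ from above when $X$ is closed. It bounds the liminf from below when $X$ is open.

*Proof of Lemma 1.* Concatenating the trajectories of Lemma 6 gives, for large $T$,
$$\Lambda_T(c,p)-\delta(1+|p|)\le\Lambda(c,p)\le\Lambda_T(c,p).\tag{10}$$
By fact 1, the supremum defining $\Lambda_T$ is attained and is upper semicontinuous in $c$. Hence $\Lambda$ is upper semicontinuous.

Apply Lemma 6 to a maximizer, and run $q'$ from a nearby point on a nearby leaf. The resulting trajectory stays below the rim, so
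$$\liminf_{c'\to c}\Lambda_T(c',p)\ge\Lambda_T(c,p)-\delta(1+|p|).$$
With (10), this proves that $\Lambda$ is also lower semicontinuous.

By compactness and continuity, it suffices to prove (5) and (6) along sequences $\eta\to0$ on which the starting points and the vectors $p$ converge. Denote the limits by $\theta\in K_c$ and $p$. Let $\varphi$ be the trajectory from $\theta$ with control $q^\eta$. Gronwall's inequality and (3) give
$$\max_{k\le n}|\theta_k-\varphi_{k\eta\wedge T}|=o(1),\qquad\frac{h(\theta_n)-h(\theta_0)}\eta=\int_0^T\beta_{q^\eta_t}(\varphi_t)\,dt+o(1),$$
uniformly over sample sequences whose iterates stay in $K$.

For the upper bound, apply fact 3 to the closed set of controls whose trajectories stay within distance $e$ of $K_c$. Let $e\to0$ and use fact 1. This gives $\limsup\eta\log\mathbb E[Y]\le T\Lambda_T(c,p)$.

For the lower bound, apply fact 3 to a small neighborhood of the control $q'$ from Lemma 6. On this neighborhood the iterates stay below the rim and end in the core. The liminf is at least $T\Lambda_T(c,p)-\delta T(1+|p|)$. Now use (10), with $\delta$ reduced according to $Q$. $\square$

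## B PROOFS FOR LEMMAS 2, 3 AND 4

*Proof of Lemma 2.* (a) By Assumption 3 and compactness, there is $\mu>0$ such that
$$\nabla W(h)\cdot\beta_\pi-\mu|\nabla L|^2\le-\kappa\qquad\text{on }K\cap\{h\in\overline G\setminus\mathcal N\}.$$
Take $p=\alpha\nabla W(c)$ and $\psi=\alpha\mu L$ in (4). The right side is at most $-\alpha\kappa+O(\alpha^2)$.

(b) The function $u$ is locally Lipschitz. Where it is differentiable, short segments and the upper semicontinuity of $\sigma$ give $\nabla u\cdot v\le\sigma(c,v)$ for all $v$. Hence $\Lambda(c,\nabla u)\le0$ almost everywhere.

By Jensen's inequality and continuity, the mollifications $u_e$ satisfy $\Lambda(c,\nabla u_e)\le o(1)$ uniformly on $\overline G$. Put $\phi=(1-t)u_e+t\alpha W$. Choose $t$ small and then $e$ small, and use convexity and (a). $\square$

*Proof of Lemma 3.* Over one block, $h$ moves by $O(\eta)$. So the increment of $\phi(h)/\eta^2$ differs from its linearization by $O(1)$.

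If the block starts over $G\setminus\mathcal N$, then (5) multiplies the conditional expectation by at most $e^{-\kappa n+O(1)}\le\frac12$. If it starts over $\mathcal N$, then $\phi<b$ at its end. Adding the two contributions proves the claim. $\square$

*Proof of Lemma 4.* **Step 1: choice of speed.** We construct a piecewise linear parametrization of $\gamma$ on an interval $[0,T_1]$, a step function $\chi\ge0$ and a small radius $r<\rho$ such that $\int\chi\le S(\gamma)+\rho/2$ and
$$p\cdot\dot\gamma_t-\Lambda(z,p)\le\chi(t)\qquad\text{for all }p\text{ and all }|z-\gamma_t|\le2r.\tag{11}$$

Let $z_0$ lie on a segment of $\gamma$ with unit direction $v$. For $e>0$, the convex problem $\max\{p\cdot v:\Lambda(z_0,p)\le e\}$ has the strictly feasible point $0$. It therefore has a Lagrange multiplier $\lambda>0$. Its value tends to $\sigma(z_0,v)$ as $e\to0$. So for any $\delta>0$ we can arrange
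$$p\cdot v-\lambda\Lambda(z_0,p)\le\sigma(z_0,v)+\delta\qquad\text{for all }p.$$

Increase $\lambda$ slightly. By Assumption 2, the left side now tends to $-\infty$ as $|p|\to\infty$, and the bound holds with $2\delta$. The left side is concave in $p$ and vanishes at $0$. By continuity of $\Lambda$, for $z$ near $z_0$ its supremum is therefore attained in a fixed ball and is at most $\sigma(z_0,v)+3\delta$.

Along each segment, the upper semicontinuous function $\sigma(\cdot,v)$ has a continuous majorant with nearly the same integral. Cover the segment by finitely many of the above neighborhoods, so small that the majorant varies by at most $\delta$ on each. Subdivide the segment accordingly. On each piece use the speed $1/\lambda$ and set $\chi=(\sigma(z_0,v)+3\delta)/\lambda$. For small $\delta$ and $r$, this gives (11) and the bound on $\int\chi$.

**Step 2: a quadratic penalty.** Choose $b$ with $br^2>S(\gamma)+\rho+1$. Take the block length $n$ from Lemma 1, for $|p|\le2br$, the $r$-neighborhood of $\gamma$, and a new small $\delta$. Put $t_j=jn\eta^2$ and $z_j=h(\theta_{jn})$, and define
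$$X_j=\exp\big(-b|z_j-\gamma_{t_j}|^2/\eta^2\big).$$
Set $X$ permanently to zero if a block reaches $\{L\ge L_1\}$ or ends outside the core. Otherwise, freeze $X$ at the first $j$ with $|z_j-\gamma_{t_j}|>r$.

Before either event, put $p=-2b(z_j-\gamma_{t_j})$. The increment of $\eta^2\log X$ over a successful block is
$$p\cdot(z_{j+1}-z_j)-p\cdot(\gamma_{t_{j+1}}-\gamma_{t_j})+O(\eta^2).$$
Thus (6) and (11) give
$$\mathbb E[X_{j+1}\mid\theta_0,\dots,\theta_{jn}]\ge X_j\exp\Big(-\eta^{-2}\int_{t_j}^{t_{j+1}}(\chi+2\delta)\,dt\Big).$$
Since $\chi\ge0$, this also holds after either event. At the last index with $t_j\le T_1$, we obtain
$$\mathbb E[X_j]\ge\exp\big(-(b\rho'^2+S(\gamma)+\rho/2+2\delta T_1)/\eta^2\big).$$

Choose $\rho'$ and $\delta$ with $b\rho'^2+2\delta T_1<\rho/4$. Frozen paths contribute at most $e^{-br^2/\eta^2}$, which is negligible. All other contributing paths stay below the rim and end within $r+O(\eta)<\rho$ of $c'$. Since $X_j\le1$, the lemma follows. $\square$

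## C PROOF FOR LEMMA 5

Let $\zeta=\sqrt B(g_a-\nabla L)/\varepsilon$ and $u=\sqrt B\,\nabla L/\varepsilon$. The vector $\zeta$ is a normalized sum of independent, bounded, centered vectors. By Hoeffding's lemma, there is $\varsigma$ such that
$$\mathbb E e^{\xi\cdot\zeta}\le e^{\varsigma|\xi|^2/2},$$
uniformly in $B$ and in $\theta$ near $\theta^*$. Integrating over a Gaussian $\xi$ gives $\mathbb Ee^{\mu|\zeta|^2}\le2^{d/2}$, where $\mu=1/(4\varsigma)$. Choose $p_0$ so that $\|A_p\|\le\mu/4$ for $|p|\le p_0$.

These bounds give uniform integrability. Hence, along any sequence with $B\to\infty$, $\theta\to\theta^s$ and convergent $(p,\xi)$, the central limit theorem yields
$$\log\mathbb Ee^{\frac12\zeta^\top A_p\zeta+\xi\cdot\zeta}\ \longrightarrow\ \Lambda_\infty(c,p)+\tfrac12\xi^\top\tilde C\xi,\tag{12}$$
where $\tilde C=C_s^{1/2}(I-C_s^{1/2}A_pC_s^{1/2})^{-1}C_s^{1/2}\preceq2\varsigma I$. It suffices to prove the lemma along convergent sequences of $(c,p)$.

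**Lower bound.** At $\theta^s$, minimize the left side of (12) over $\xi$ tangent to the leaf. The minimum exists because $0$ is interior to the convex hull of the gradients. The corresponding tilted law $q$ has $g_q=0$, and its reward per unit time equals this minimum.

The functions in (12) are convex in $\xi$. On the tangent space their limit is strictly convex, with minimizer $0$. So the minima converge, and
$$\liminf\Lambda^B_{\rm rest}(c,Bp/\varepsilon^2)\ge\Lambda_\infty(c,p).$$

**Upper bound.** Take $\psi=\mu BL/\varepsilon^2$ in (4), and put $\xi=(A_p-\mu I)u$. Then
$$\Lambda^B(c,Bp/\varepsilon^2)\le\max_{K_c}\Big[\log\mathbb Ee^{\frac12\zeta^\top A_p\zeta+\xi\cdot\zeta}+\tfrac12u^\top A_pu-\mu|u|^2\Big].$$
Since $|\xi|\le\frac54\mu|u|$,
$$\varsigma|\xi|^2+\tfrac12u^\top A_pu-\mu|u|^2\le-\tfrac14\mu|u|^2.\tag{13}$$
By Cauchy–Schwarz and (13), the bracket is at most $\frac d4\log2-\frac14\mu|u|^2$. At $\theta^s$ it is bounded below, by Jensen's inequality. So $u$ is bounded at the maximizers, which therefore converge to $\theta^s$.

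Pass to a subsequence on which $u$ converges. By (12) and (13), the limit of the bracket is at most $\Lambda_\infty(c,p)$. Since $\Lambda^B_{\rm rest}\le\Lambda^B$, both limits follow. $\square$

## D PROOF FOR THEOREM 3

Let $q$ be a law on batches, and let $\bar q$ be the average of its $B$ marginals. Then $q$ has the same mean gradient as $\bar q$, and its relative entropy is at least $B$ times that of $\bar q$. Equality holds for $q=\bar q^{\otimes B}$. So the least cost from $\theta^*$ to the rim is $BU$, which is finite by (E).

Put $\mathcal H(\theta,\xi)=\log\sum_a\pi_ae^{-\xi\cdot g_a(\theta)}$. For small $\alpha>0$,
$$\mathcal H(\theta,\alpha\nabla L)\le-\tfrac\alpha2|\nabla L|^2\qquad\text{on }K.\tag{14}$$
Gibbs' inequality then gives $BU\ge\alpha\Delta>0$.

**Step 1: concentration near the leaf of $\theta^*$.** Fix $w'\in(0,w)$. Apply Lemmas 2(a) and 3 with $\mathcal N=\{W<w'/4\}$ and $\phi=\alpha'W$. We get $m_j\le2^{-j}m_0+2e^{\alpha'w'/(2\eta^2)}$. By Markov's inequality, uniformly in the starting point,
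$$\mathbb P\big(\nu\ge k,\ W(h(\theta_k))>w'\big)\le e^{-\kappa/\eta^2}\qquad\text{for }k\ge\eta^{-4}.\tag{15}$$
For a fixed $\theta_0\in D$, we have $W(h(\theta_0))<w$. The same estimate therefore bounds the probability of a lateral exit at any given step by $e^{-\kappa/\eta^2}$.

**Step 2: upper bound.** By (E), some trajectory from $\theta^*$ reaches $\{L>L_1\}$ at cost at most $BU+\delta$. Precede its control by a long period of gradient flow, which costs nothing. If $w'$ is small, the resulting control carries every point of $K\cap\{W(h)\le w'\}$ across the rim.

By facts 1 and 2 of Appendix A, SGD from such a point exits within $O(1/\eta)$ steps with probability at least $e^{-(BU+2\delta)/\eta}$. By (15), from every point of $D$ it exits within $2\eta^{-4}$ steps with at least half this probability. Hence $\limsup\eta\log\mathbb E[\nu]\le BU$.

**Step 3: lower bound.** Write $P$ for the transition operator of (1). By (14), the function $F_1=e^{\alpha(L-L(\theta^*))/\eta}$ satisfies
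$$PF_1\le e^{-\kappa}F_1+e^{\alpha\Delta/(2\eta)}\qquad\text{on }D.$$
Since $L(\theta_0)<L_1$, an exit over the rim at any given step has probability at most $e^{-\kappa'/\eta}$, for some $\kappa'>0$. With Step 1, this gives $\mathbb P(\nu\le2\eta^{-4})\to0$.

Let $u(\theta)$ be the least cost from $\theta^*$ to $\theta$ within a slightly enlarged $K_{c^*}$. It is locally Lipschitz by (E). Where it is differentiable, $-\nabla u\cdot g_q\le\mathrm{KL}(q)$ for all $q$, so $\mathcal H(\theta,\nabla u)\le0$.

Mollify $u$ in a chart and mix it with $\alpha(L-L(\theta^*))$, as in Lemma 2(b). Extend the result smoothly off the leaf. For small $w'$, we obtain $\phi$ with the following properties on $K\cap\{W(h)\le w'\}$:

- at each point, either $\mathcal H(\theta,\nabla\phi)\le-2\kappa$ or $\phi\le\delta$;
- on the rim, $\phi>BU-\delta$.

Thus $F_2=e^{\phi/\eta}$ satisfies
$$PF_2\le e^{-\kappa}F_2+e^{2\delta/\eta}+e^{M/\eta}\,\mathbf 1\{W(h)>w'\}\qquad\text{on }D.$$
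Iterate this from step $\lceil\eta^{-4}\rceil$ and use (15). We get $\mathbb E[F_2(\theta_k);\nu\ge k]\le e^{3\delta/\eta}$ for $k\ge2\eta^{-4}$. For such $k$,
$$\mathbb P(\nu=k)\le e^{-(BU-4\delta)/\eta}+e^{-\kappa/\eta^2}.$$
Summing over $k$ gives $\mathbb P(\nu\le e^{(BU-5\delta)/\eta})\to0$. Hence $\liminf\eta\log\mathbb E[\nu]\ge BU$. $\square$
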